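# Observable overlaps of non-convex Cox regression with unknown Gaussian covariance: the first failures as a built-in test set

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Cox regression in the proportional regime, with centered Gaussian covariates of unknown covariance $\Sigma$, bounded signal strength, independent censoring and a non-vanishing fraction of events. The estimator $\hat\beta$ is a global minimizer, over a bounded set, of the negative log partial likelihood plus an arbitrary penalty, or a sample from the associated Gibbs measure. Neither convexity nor replica symmetry is assumed. We prove that its overlaps can be estimated from the training data alone. The sample variance of the fitted risk scores of the first $K$ subjects to fail estimates $\hat\beta'\Sigma\hat\beta$, with error $O_P(n^{-1/6})$ when $K\asymp n^{1/3}$. The same construction gives the overlaps between Gibbs replicas, and one refit gives the overlap with the true coefficients. A second refit gives the signal and noise in $\hat\beta$ and its concordance probability, provided the true and fitted scores have non-vanishing variance. In contrast, we exhibit an estimator in the same model, not of penalized likelihood type, for which no statistic is uniformly consistent for the self-overlap or the concordance probability.

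## 1. Introduction

When the Cox model [1] is fitted with a number of covariates $p$ comparable to the sample size $n$, the estimator generally stays at a positive distance from the true vector $\beta_0$. For Gaussian covariates with covariance $\Sigma$, the quality of a vector $\beta$ is described by the overlaps

$$q(\beta)=\beta'\Sigma\beta,\qquad m(\beta)=\beta'\Sigma\beta_0,\qquad \theta_0^2=q(\beta_0).$$

Its signal and noise components are $w=m/\theta_0$ and $v=(q-w^2)^{1/2}$. Replica calculations [2, 3] and Gaussian comparison arguments [4, 5] express their limits in terms of the unknown data generating process.

Massa and Coolen [6] asked whether these order parameters are *observable*, that is, estimable from the data alone. For convex separable penalties and $\Sigma=I_p/p$, they derived estimators by the replica method and checked them numerically. Among the cases they left open are non-convex penalties, where Replica Symmetry Breaking (RSB) can occur, and correlated covariates with unknown covariance.

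We treat these two cases together, under the following assumptions, in which $R>1$ is a constant.

- **A1 (model).** $X_i\sim\mathcal N(0,\Sigma)$, event times follow the Cox model, and censoring is independent of covariates and event times. Moreover $\theta_0\le R$, and an event is observed with probability at least $1/R$.
- **A2 (proportional regime).** The parameter set $\mathcal K\subset\mathbb R^p$ is deterministic and compact, with $\sup_{\mathcal K}q\le R^2$ and $\mathbb E\sup_{\beta\in\mathcal K}|X_1'\beta|\le R\sqrt n$.
- **A3 (penalty).** The function $r:\mathcal K\to\mathbb R$ is deterministic and lower semicontinuous.

When $p=O(n)$, the second bound in A2 follows from the first after enlarging $R$. There is no other condition on $\Sigma$. The assumptions allow SCAD, MCP, $\ell_0$ penalties, best subset selection and discrete coefficients. Our main findings are as follows.

**The first failures are a test set.** The fitted scores of the earliest failures, once centered, behave like the centered scores of new subjects, although these subjects took part in the fit. Their sample variance therefore estimates $q(\hat\beta)$, with no refit and no correction factor. For Gibbs samples, their sample covariances estimate the replica overlaps, which are the additional order parameters of an RSB phase (Theorem 1).

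The rigorous observable formulas of [7] and the guarantees for leave-one-out cross validation in [8, 9] rest on convexity. For SCAD, approximate cross validation was found to become unstable in the RSB region [10]. Recent work estimates the risk of the iterates of specific algorithms [11], or characterizes non-convex problems for a given data distribution [12, 13]. Our target is the realized overlap of the global minimizer on the full sample. Holding out subjects does not by itself give this, since without convexity the refit may lie far from the original fit.

**The overlap with the truth survives a refit.** However far the minimizer moves when a few early failures are masked, $m$ changes little. This gives an estimator of $m(\hat\beta)$ (Theorem 2). Under non-degeneracy conditions it also gives $w$, $v$ and the concordance probability (Theorem 3).

**General estimators are not observable.** Gastpar et al. [14] showed that the risk of some learning rules cannot be estimated from the training set in noiseless classification. Theorem 4 gives such an estimator in the Cox model, with well-conditioned Gaussian covariates and any positive ratio $p/n$. Some restriction on the estimator is therefore necessary.

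## 2. Background on the Cox model and its equilibrium states

Subject $i$ has a latent event time $Y_i$ with hazard $\lambda_0(t)e^{X_i'\beta_0}$ and a censoring time $C_i$. The cumulative hazard $\Lambda_0(t)=\int_0^t\lambda_0$ is unknown and tends to infinity. We observe $n$ independent copies of $X_i$, $T_i=\min(Y_i,C_i)$ and $\Delta_i=\mathbf 1\{Y_i<C_i\}$. The matrix with rows $X_i'$ is denoted by $\mathbf X$.

Let $(1),\dots,(D)$ be the subjects with $\Delta_i=1$, in order of failure, and let $\mathcal R_k=\{j:T_j\ge T_{(k)}\}$ be the risk sets. The Hamiltonian is

$$\mathcal H(\beta)=\sum_{k=1}^D\Big[\log\sum_{j\in\mathcal R_k}e^{X_j'\beta}-X_{(k)}'\beta\Big]+r(\beta).$$

Fix an inverse temperature $\gamma\in(0,\infty]$. An *equilibrium state* of $\mathcal H$ is defined as follows.

- For $\gamma=\infty$, it is any measurable choice of global minimizer over $\mathcal K$.
- For $\gamma<\infty$, it is a draw from the Gibbs measure proportional to $e^{-\gamma\mathcal H}d\pi$, where $\pi$ is any deterministic probability measure on $\mathcal K$.

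Independent Gibbs draws given the data are called replicas. Limits are taken along arbitrary sequences of models satisfying A1–A3, with $R$ and $\gamma$ fixed.

Unconstrained minimization is covered when the penalty has a ridge component. Suppose that $p=O(n)$, that $\Sigma$ is invertible, and that $r(\beta)\ge r(0)+cn\,q(\beta)$ for a constant $c>0$. The likelihood term is convex in $\mathbf X\beta$, and its gradient at zero, given by the Nelson–Aalen residuals, has norm $O(\sqrt n)$. With probability tending to one, $\|\mathbf X\beta\|^2\le c'n\,q(\beta)$ for all $\beta$. All minimizers, including those of the refits below, then lie in an ellipsoid $\{q\le R^2\}$ with $R$ constant, which can serve as $\mathcal K$.

## 3. Computing the estimators

To *mask* a subject is to set its covariate vector to zero and keep its outcome. A *refit* is an equilibrium state computed from the masked data only. Scores of masked subjects are evaluated with their original covariates.

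For $Z\sim\mathcal N(0,1)$ define

$$S_\theta(x)=\mathbb E\exp(-e^{x+\theta Z}),\qquad f_\theta=-S_\theta',\qquad \Psi(\theta,u)=f_\theta\big(S_\theta^{-1}(u)\big)/u,\quad 0<u<1.$$

**Algorithm 1.** The inputs are an equilibrium state $\hat\beta$, integers $K,L\ge2$ and, for steps 3 and 4 only, a time $t_0$ and the bound $R$.

1. Let $\hat q$ be the sample variance, with divisor $K-1$, of $X_{(1)}'\hat\beta,\dots,X_{(K)}'\hat\beta$.
2. Mask the first $L$ failures and compute a refit $\beta^-$. Let $\hat m$ and $\hat q^-$ be the sample mean and variance of $X_{(1)}'\beta^-,\dots,X_{(L)}'\beta^-$.
3. In the original data, mask $\lfloor\log n\rfloor$ subjects drawn uniformly among those with $T_i>t_0$, and compute a refit $\beta^+$. Let $\bar h$ be the mean of their scores $X_i'\beta^+$.
4. Let $\hat S$ be the Kaplan–Meier estimate of $P(Y>t_0)$, and let $\hat\theta$ minimize $|\bar h+\hat m\Psi(\theta,\hat S)|$ over $\theta\in[1/R,R]$. Set $\hat w=\hat m/\hat\theta$ and $\hat v=(\hat q-\hat w^2)_+^{1/2}$.

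The algorithm uses neither $\Sigma$ nor any additional covariate vectors.

## 4. Typical behaviour of the scores of the first failures

**Theorem 1.** *Assume A1–A3 and $2\le K=o(\sqrt n)$.*

*(a) On an enlarged probability space there are variables $V_n\sim\chi^2_{K-1}$ such that*

$$\sqrt{\hat q}=\sqrt{q(\hat\beta)\,\frac{V_n}{K-1}}+O_P\Big(\frac K{\sqrt n}\Big).\tag{1}$$

*In particular, $\hat q-q(\hat\beta)=O_P(n^{-1/6})$ for $K=\lfloor n^{1/3}\rfloor$. If $K=o(n^{1/3})$ and $1/q(\hat\beta)=O_P(1)$, the Kolmogorov distance between the law of $(K-1)\hat q/q(\hat\beta)$ and $\chi^2_{K-1}$ tends to zero.*

*(b) Let $\gamma<\infty$ and take a fixed number of replicas $\beta_a$, with overlap matrix $Q=(\beta_a'\Sigma\beta_b)_{a,b}$. Let $\hat Q$ be the sample covariance matrix of their scores over the first $K$ failures. Up to $o(1)$ in total variation of the joint law, $(K-1)\hat Q$ is, given the replicas, Wishart with scale $Q$ and $K-1$ degrees of freedom.*

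The proof is in Appendices A–C.

### 4.1. Interpretation

The first $K$ failures enter $\mathcal H$ in two ways. They enter the linear term through their sum, and they belong to at most $K$ risk sets, each of size of order $n$. Their covariates are nearly independent $\mathcal N(\Sigma\beta_0,\Sigma)$ vectors, and the sum of such vectors is independent of their deviations from the average. If the risk sets could be ignored, these deviations would be independent of the fit.

Two things could make the risk sets matter. First, overfitting could give the early failures such large scores that they dominate their risk sets. Appendix B excludes this through a Ward identity, which expresses the invariance of the noise under rotations among subjects. Second, a very small change in a rugged Hamiltonian could move its minimizer far. Appendix C excludes this by showing that the states within energy $\varepsilon$ of the minimum have Gaussian width $O_P(\sqrt\varepsilon)$.

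The result agrees with the replica symmetric theory of [6], where a fitted score has the form

$$wZ_0+vZ_1+\tau\Delta-W_0\big(\tau\Lambda(T)e^{\tau\Delta+wZ_0+vZ_1}\big),$$

with $Z_0,Z_1$ standard normal and $W_0$ the Lambert function. For $\Delta=1$ and $\Lambda(T)\to0$, this is an out-of-sample score shifted by $\tau$. Theorem 1 shows that overfitting still amounts to a common shift of these scores when replica symmetry is not assumed.

### 4.2. Application: confidence intervals and the overlap distribution

Under the last conditions of Theorem 1(a), the textbook chi-squared interval for a normal variance has asymptotically exact coverage for $q(\hat\beta)$. By part (b), if $K\to\infty$, the Gibbs distribution of $\hat Q_{12}$ approaches that of $Q_{12}$ in bounded Lipschitz distance, in probability. Thus the Parisi overlap distribution of the given data set is observable.

## 5. Inferring the signal and the noise without solving the replica equations

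**Theorem 2.** *Assume A1–A3 and $2\le L=o(\sqrt n)$. Then*

$$m(\beta^-)-m(\hat\beta)=O_P(L^{1/2}n^{-1/8}),\qquad \hat m-m(\beta^-)=O_P(L^{-1/2}).\tag{2}$$

*In particular, $\hat m-m(\hat\beta)=O_P(n^{-1/16})$ for $L=\lfloor n^{1/8}\rfloor$. If $L=o(n^{1/8})$ and $1/q(\beta^-)=O_P(1)$, the Kolmogorov distance between the law of $\sqrt{L/\hat q^-}\,(\hat m-m(\hat\beta))$ and Student's $t_{L-1}$ tends to zero.*

The estimation error is $q(\hat\beta-\beta_0)=q(\hat\beta)-2m(\hat\beta)+\theta_0^2$. With $K=\lfloor n^{1/3}\rfloor$ and $L=\lfloor n^{1/8}\rfloor$, minimizing $\hat q-2\hat m$ over a fixed number of penalties therefore selects a fit whose error is within $o_P(1)$ of the best.

The *concordance probability* of $\beta$ is the probability that, of two new subjects, the one with the earlier latent event has the larger score. With $\varrho=w/\sqrt q$ and independent standard normals $Z_0,Z_1$, it equals

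$$\mathcal C(\theta_0,\varrho)=2\,\mathbb E\left[\frac{\mathbf 1\{\varrho Z_0+\sqrt{1-\varrho^2}\,Z_1>0\}}{1+e^{-\sqrt2\theta_0Z_0}}\right].$$

This function is continuous and equals $1/2$ at $\varrho=0$. Pairing $Z_0$ with $-Z_0$ shows that it is strictly increasing in $\varrho$ when $\theta_0>0$.

**Theorem 3.** *Assume A1–A3, $\theta_0\ge1/R$, $P(T>t_0)\ge1/R$ and $P(T\le t_0,\Delta=1)\ge1/R$. Take $K=\lfloor n^{1/3}\rfloor$ and $L=\lfloor n^{1/8}\rfloor$. Then, in probability,*

$$\hat w-w(\hat\beta)\to0,\qquad \hat v-v(\hat\beta)\to0,\qquad m(\hat\beta)(\hat\theta-\theta_0)\to0 .$$

*If also $1/q(\hat\beta)=O_P(1)$, then $\mathcal C(\hat\theta,\hat w/\sqrt{\hat q})$, with its second argument truncated to $[-1,1]$, differs from the concordance probability of $\hat\beta$ by $o_P(1)$.*

The proofs are in Appendices D and E.

## 6. An estimator whose overlaps cannot be inferred

**Theorem 4.** *Let $\zeta>0$ and $p=\lfloor\zeta n\rfloor$. Let $\beta_0$ be the first coordinate vector, let $\Lambda_0(t)=t$, and suppose there is no censoring. There is $c>0$ such that, for all large $n$, one can find a finite family $\mathcal S$ of covariance matrices with spectrum in $[c,1/c]$ and a deterministic estimator $\check\beta$ with $\|\check\beta\|\le2$, for which*

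$$\inf_{\hat F}\ \max_{\Sigma\in\mathcal S}\ P_\Sigma\big(|\hat F-\check\beta'\Sigma\check\beta|\ge c\big)\ge c .$$

*The infimum is over all statistics of the data, including randomized ones. The same bound holds with $\check\beta'\Sigma\check\beta$ replaced by the concordance probability of $\check\beta$.*

The statistic may use $\beta_0$, $\Lambda_0$, $\mathcal S$ and any number of refits. In the proof (Appendix F), the covariance hides of order $n$ regressions among the covariates. With positive probability, the data leave one of them undecided between well separated candidates, and $\check\beta$ selects that one.

## 7. Conclusion

Under A1–A3, the overlaps of the penalized Cox estimator remain observable when the penalty is non-convex and the covariance is unknown. Neither the pattern of replica symmetry breaking nor the conjugate order parameters need to be identified. This is a property of the partial likelihood, and by Theorem 4 it does not extend to all estimators.

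The proofs use Gaussian covariates and censoring that is independent of them. They concern global minimizers and exact Gibbs samples, which may be hard to compute, and they do not cover arbitrary local minimizers. The rates are slow and are not claimed to be optimal. Finite-sample accuracy and non-Gaussian designs remain to be studied.

## Appendix A. The first failures and the linearized Hamiltonian

Write $\|\beta\|_\Sigma=q(\beta)^{1/2}$. We use the Chevet–Gordon inequality [15, Section 8.7]: if $G$ has $k$ independent $\mathcal N(0,\Sigma)$ rows, $g\sim\mathcal N(0,\Sigma)$ and $B$ is bounded, then

$$\mathbb E\sup_{u\in B}\|Gu\|\le\sqrt k\,\sup_{u\in B}\|u\|_\Sigma+\mathbb E\sup_{u\in B}g'u.\tag{A.1}$$

Thus $N:=n^{-1/2}\sup_{\mathcal K}\|\mathbf X\beta\|$ has $\mathbb EN\le2R$. By the Jensen and Cauchy–Schwarz inequalities, every set $I$ of at least $\nu$ subjects satisfies

$$\sum_{j\in I}e^{X_j'\beta}\ge\nu\,e^{-N\sqrt{n/\nu}}\qquad(\beta\in\mathcal K).\tag{A.2}$$

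This bound also holds after masking.

Decompose $X_i=\eta_ib+\xi_i$, where $\eta_i=X_i'\beta_0$ and $b=\Sigma\beta_0/\theta_0^2$, with $b=0$ if $\theta_0=0$. The $\xi_i$ are i.i.d. centered Gaussian vectors, independent of all the $\eta_i$ and all the outcomes $(T_i,\Delta_i)$. By Jensen's inequality, the matrix $\Xi$ with rows $\xi_i'$ satisfies $\mathbb E\sup_{\mathcal K}\|\Xi\beta\|\le2R\sqrt n$.

We restrict throughout to the event $D\ge n/(2R)$, which depends only on the outcomes and has probability tending to one. Let $2\le J=o(\sqrt n)$ and $\mathcal E=\{(1),\dots,(J)\}$. Let $\mathcal F$ be generated by the outcomes and by the $X_i$ with $i\notin\mathcal E$.

**Lemma 1.** *By changing $\eta_{(1)},\dots,\eta_{(J)}$ on an event of probability $o(1)$, one can make $X_{(1)},\dots,X_{(J)}$ i.i.d. $\mathcal N(\Sigma\beta_0,\Sigma)$ and independent of $\mathcal F$. The matrix $\Xi$ remains independent of the $\eta_i$ and the outcomes.*

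*Proof.* Put $U=\Lambda_0(T)$. The density $t\mapsto\mathbb Ee^{\eta-te^\eta}$ of $\Lambda_0(Y)$ is decreasing, and the probability of escaping censoring does not increase with time. Hence $u\mapsto P(\Delta=1,U\le u)$ is concave. It is at least $1/(2R)$ at $u_0=2Re^{R^2/2}$, because $P(\Lambda_0(Y)>u)\le e^{R^2/2}/u$. So it is at least $u/(2Ru_0)$ on $[0,u_0]$. Chebyshev's inequality for a binomial count now gives $U_{(J)}=O_P(J/n)$.

Given the outcomes, the $\eta_i$ are independent. The law of $\eta_{(k)}$ is $\mathcal N(0,\theta_0^2)$ reweighted by $\exp(\eta-U_{(k)}e^\eta)$, which is $\mathcal N(\theta_0^2,\theta_0^2)$ reweighted by $\exp(-U_{(k)}e^\eta)$. Reweighting a law by a factor $0<f\le1$ changes it by at most $1-\mathbb Ef$ in total variation. Here that is at most $U_{(k)}e^{3R^2/2}$. The sum over $k\le J$ is $O_P(J^2/n)=o_P(1)$, and a maximal coupling finishes the proof. ∎

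We work with the modified data from now on. Statements of the form $O_P$ or $o_P$ transfer between the two versions. Let $s=\sum_{k\le J}X_{(k)}$, and let $\mathbf C$ be the matrix with rows $(X_{(k)}-s/J)'$, $k\le J$. Then $\mathcal F$, $s$ and $\mathbf C$ are independent.

For $h\in\mathbb R^n$ and $\alpha\in\{1,2\}$ set

$$A_k=\sum_{j\in\mathcal R_k\setminus\mathcal E}e^{h_j},\qquad \ell_\alpha(h)=\sum_{k=1}^D\log A_k-\sum_{k>J}h_{(k)}-\alpha\sum_{k\le J}h_{(k)},$$

and $H_\alpha(\beta)=\ell_\alpha(\mathbf X\beta)+r(\beta)$. We evaluate $A_k$ at $h=\mathbf X\beta$. Since $\mathcal E$ meets only the first $J$ risk sets,

$$\mathcal H=H_1+\rho,\qquad 0\le\rho(\beta)\le\frac J{A_J}\sum_{k\le J}e^{X_{(k)}'\beta},\qquad \sup_{\mathcal K}\frac n{A_J}=O_P(1).\tag{A.3}$$

The last bound is (A.2) with $\nu=D-J$.

The function $H_\alpha$ is determined by $\mathcal F$ and $s$. Let $\tilde\beta_\alpha$ be an equilibrium state of $H_\alpha$ chosen using only $\mathcal F$, $s$ and independent randomness. It is independent of $\mathbf C$. Write $\tilde\beta=\tilde\beta_1$.

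## Appendix B. The Ward identity

**Lemma 2.** *For $\alpha\in\{1,2\}$, $s'\tilde\beta_\alpha=O_P(J)$. Moreover $\sum_{k\le J}e^{X_{(k)}'\tilde\beta}=O_P(J)$ and $\rho(\tilde\beta)=O_P(J^2/n)$.*

*Proof.* Let $\tau(\beta)=J^{-1}\sum_{j\in\mathcal E}\xi_j'\beta$. Then $s'\beta/J-\tau(\beta)=O_P(1)$ uniformly on $\mathcal K$, so the first claim reduces to bounding $\tau(\tilde\beta_\alpha)$.

Put $k_1=\lfloor D/4\rfloor$ and $k_2=\lfloor D/2\rfloor$, with $n$ large enough that $J<k_1$. Let $a\in\mathbb R^n$ be the indicator vector of $\mathcal R_{k_2+1}$, and define

$$\kappa(\beta)=\frac1n\,a'\nabla\ell_\alpha(\mathbf X\beta)=\frac1n\sum_{k\le k_2}\frac{A_{k_2+1}}{A_k}\in(0,1].$$

*Step 1: $1/\kappa(\tilde\beta_\alpha)=O_P(1)$.* Let $\beta_*$ be an equilibrium state of $r$ alone, independent of the data. Given the data, $\ell_\alpha(\mathbf X\tilde\beta_\alpha)$ is stochastically smaller than $\ell_\alpha(\mathbf X\beta_*)$. For $\gamma=\infty$ this follows from optimality. For $\gamma<\infty$, the first law is the second reweighted by the decreasing function $e^{-\gamma\ell_\alpha}$. In the unmodified data $\mathbb Ee^{X_i'\beta_*}\le e^{R^2/2}$, so

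$$\ell_\alpha(\mathbf X\beta_*)\le D\log\sum_ie^{X_i'\beta_*}+2Nn\le D\log n+O_P(n).$$

At $\tilde\beta_\alpha$ we therefore have $\sum_k\log(A_k/n)\le O_P(n)$. On the other hand, (A.2) with $\nu=D-k+1$ gives

$$\sum_{k>k_1}\log(A_k/n)\ge\sum_{i=1}^n\Big[\log\frac in-N\sqrt{\frac ni}\Big]\ge-(1+2N)n .$$

Since $A_k$ is non-increasing in $k$, we get $k_1\log(A_{k_1}/n)\le O_P(n)$, so $A_{k_1}=O_P(n)$. Also $n/A_{k_2+1}=O_P(1)$ by (A.2). The step follows from $\kappa\ge(k_2-k_1)A_{k_2+1}/(nA_{k_1})$.

*Step 2: the negative part.* In this step and the next, expectations are conditional on the outcomes and on all the $\eta_i$. The Hamiltonian $H_\alpha+\alpha J\tau$ does not involve the $\xi_j$ with $j\in\mathcal E$. Let $\beta^\circ$ be an equilibrium state of it, independent of those vectors. The comparison used in Step 1 shows that $\tau(\tilde\beta_\alpha)$ is stochastically larger than $\tau(\beta^\circ)$. Given $\beta^\circ$, the latter is a centered normal variable with variance at most $R^2/J$. Hence $\mathbb E\,\tau(\tilde\beta_\alpha)_-\le R$.

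*Step 3: the positive part.* Let $F(\Xi)$ be $\min H_\alpha$ if $\gamma=\infty$, and $-\gamma^{-1}\log\int e^{-\gamma H_\alpha}d\pi$ otherwise. The gradient of $\ell_\alpha$ is bounded and $\mathcal K$ is compact. So $F$ is Lipschitz on the linear space supporting $\Xi$, and almost surely differentiable there. Its derivative is the Gibbs average of the derivative of $H_\alpha$. For $\gamma=\infty$ it is the derivative of $H_\alpha(\beta)$ at any minimizer $\beta$, because that function of $\Xi$ touches $F$ from above.

The matrix $\Omega=a\mathbf 1_{\mathcal E}'-\mathbf 1_{\mathcal E}a'$ is antisymmetric, so $e^{t\Omega}\Xi$ has the same law as $\Xi$. Differentiate $\mathbb EF(e^{t\Omega}\Xi)$ at $t=0$, using dominated convergence. The entries of $\nabla\ell_\alpha$ on $\mathcal E$ equal $-\alpha$, so

$$0=\mathbb E\big[(\nabla\ell_\alpha)'\,\Omega\,\Xi\tilde\beta_\alpha\big]=nJ\,\mathbb E[\kappa\tau]+\alpha J\,\mathbb E[a'\Xi\tilde\beta_\alpha],$$

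with $\kappa$ and $\tau$ evaluated at $\tilde\beta_\alpha$. As $\|a\|\le\sqrt n$, this gives $\mathbb E[\kappa\tau]\le4R$. Step 2 then gives $\mathbb E[\kappa\tau_+]\le5R$, and Step 1 gives $\tau(\tilde\beta_\alpha)=O_P(1)$.

Finally, $X_{(k)}'\tilde\beta=s'\tilde\beta/J+(\mathbf C\tilde\beta)_k$, and $\mathbb Ee^{(\mathbf C\tilde\beta)_k}\le e^{R^2/2}$ by independence. Together with (A.3), this proves the remaining claims. ∎

## Appendix C. Isolation of the ground state and proof of Theorem 1

For $\gamma=\infty$ let $B_\varepsilon=\{\beta\in\mathcal K:H_1(\beta)\le\min H_1+\varepsilon\}$. Its Gaussian width is $\omega=\mathbb E_{g_1}\sup_{\beta\in B_\varepsilon}g_1'\beta$, where $g_1\sim\mathcal N(0,\Sigma)$ is independent of everything else.

**Lemma 3.** *For deterministic $\varepsilon=\varepsilon_n\in(0,1]$, $\omega=O_P(\sqrt\varepsilon)$.*

*Proof.* Write $s=J\Sigma\beta_0+\sqrt J g$, where $g\sim\mathcal N(0,\Sigma)$ is independent of $\mathcal F$. The function $V(\beta)=H_1(\beta)+\sqrt Jg'\beta$ is $\mathcal F$-measurable. Define

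$$\psi(y)=\max_{\beta\in\mathcal K}\{y'\beta-V(\beta)\},\qquad \Phi(\sigma)=\mathbb E[\psi(\sigma g)\mid\mathcal F].$$

Then $\Phi$ is even and convex, and $\psi(\sqrt Jg)=-\min H_1$. We have $2\sqrt Jg'\beta-V=-H_2-Jm$ and $H_2=H_1-s'\beta$. Lemma 2 therefore gives

$$\psi(2\sqrt Jg)\le-H_2(\tilde\beta_2)+JR^2\le\psi(\sqrt Jg)+O_P(J).$$

By the Gaussian Poincaré inequality, $\operatorname{Var}(\psi(\sigma g)\mid\mathcal F)\le\sigma^2R^2$. It follows that

$$0\le\Gamma:=\frac{\Phi(2\sqrt J)-\Phi(\sqrt J)}J=O_P(1).$$

For $0<t\le1$, restricting the maximum to $B_\varepsilon$ gives

$$\psi(\sqrt Jg+tg_1)\ge\psi(\sqrt Jg)-\varepsilon+t\sup_{\beta\in B_\varepsilon}g_1'\beta .$$

Taking conditional expectations and using the convexity of $\Phi$,

$$t\,\mathbb E[\omega\mid\mathcal F]\le\varepsilon+\Phi(\sqrt{J+t^2})-\Phi(\sqrt J)\le\varepsilon+t^2\Gamma/2 .$$

Take $t=\sqrt\varepsilon$ and apply Markov's inequality to $\omega\ge0$. ∎

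*Proof of Theorem 1.* Take $J=K$. Since $\mathbf C$ is independent of $\tilde\beta$, we can write $\|\mathbf C\tilde\beta\|^2=q(\tilde\beta)V_n$ with $V_n\sim\chi^2_{K-1}$. By definition, $(K-1)\hat q=\|\mathbf C\hat\beta\|^2$.

Suppose that $\gamma=\infty$. Since $\rho\ge0$,

$$H_1(\hat\beta)\le\mathcal H(\hat\beta)\le\mathcal H(\tilde\beta)=\min H_1+\rho(\tilde\beta).$$

By Lemma 2, $\hat\beta\in B_\varepsilon$ for $\varepsilon=MK^2/n$, with limiting probability arbitrarily close to one if the constant $M$ is large. The width of a pair $\{\beta,\tilde\beta\}$ is $\|\beta-\tilde\beta\|_\Sigma/\sqrt{2\pi}$, so

$$\sup_{\beta\in B_\varepsilon}\|\beta-\tilde\beta\|_\Sigma\le\sqrt{2\pi}\,\omega .$$

The set $B_\varepsilon-\tilde\beta$ is independent of $\mathbf C$. After an orthogonal transformation of its rows, $\mathbf C$ consists of $K-1$ independent $\mathcal N(0,\Sigma)$ rows and a zero row. Thus (A.1) and Lemma 3 give

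$$\|\hat\beta-\tilde\beta\|_\Sigma+\frac{\|\mathbf C(\hat\beta-\tilde\beta)\|}{\sqrt{K-1}}=O_P\Big(\frac K{\sqrt n}\Big),$$

which proves (1).

Suppose that $\gamma<\infty$. The Gibbs measure of $\mathcal H$ is that of $H_1$ reweighted by $e^{-\gamma\rho}\le1$. Their expected total variation distance is at most $1-\mathbb Ee^{-\gamma\rho(\tilde\beta)}$, which tends to zero by Lemma 2. Any fixed number of replicas can therefore be coupled to agree with replicas of $H_1$, with probability tending to one. The latter are independent of $\mathbf C$. This proves (b) and (1).

The rate in (a) follows from (1). For the chi-squared limit, (1) gives $\sqrt{(K-1)\hat q/q(\hat\beta)}=\sqrt{V_n}+O_P(K^{3/2}/\sqrt n)$, and the density of $\sqrt{V_n}$ is bounded uniformly in $K$. ∎

## Appendix D. Stability of the overlap with the truth

The sum $s$ contains a random field conjugate to $m$. The next lemma adapts the classical observation that such a field prevents the coexistence of phases [16].

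**Lemma 4.** *Let $\delta$ be a random continuous function on $\mathcal K$, and let $\beta^\delta$ be an equilibrium state of $H_1+\delta$. Gibbs draws are made conditionally on the data and $\delta$. If $\delta(\tilde\beta)_+$ and $\delta(\beta^\delta)_-$ are $O_P(\varepsilon_n)$ for deterministic $\varepsilon_n\ge1$, then*

$$m(\beta^\delta)-m(\tilde\beta)=O_P(\varepsilon_n^{1/2}J^{-1/4}).$$

*Proof.* Assume $\theta_0>0$, since otherwise $m\equiv0$. Write $\sum_{j\in\mathcal E}\eta_j=J\theta_0^2+\theta_0y$, where $y\sim\mathcal N(0,J)$. Then $H_1(\beta)=W(\beta)-y\,w(\beta)$, with $W$ independent of $y$ and $|w|\le R$.

Let $\varphi(x)$ be $\max_{\mathcal K}(xw-W)$ if $\gamma=\infty$, and $\gamma^{-1}\log\int e^{\gamma(xw-W)}d\pi$ otherwise. It is convex and $R$-Lipschitz, so the measure $\varphi''$ has mass at most $2R$. The density of $y$ is at most $(2\pi J)^{-1/2}$. Hence, for $u>0$,

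$$\mathbb E[\varphi(y+u)+\varphi(y-u)-2\varphi(y)]=\mathbb E\int(u-|x-y|)_+\,\varphi''(dx)\le\frac{Ru^2}{\sqrt J}.$$

Take $u=\varepsilon_n^{1/2}J^{1/4}$ and $\varepsilon=M\varepsilon_n$. Let $I$ be the interval of numbers $x$ satisfying both inequalities

$$\pm ux\le\varphi(y\pm u)-\varphi(y)+\varepsilon .$$

For fixed $M$, its length is $O_P(\varepsilon_n^{1/2}J^{-1/4})$. Since $m=\theta_0w$, it suffices to show that $w(\tilde\beta)$ and $w(\beta^\delta)$ lie in $I$ with limiting probability close to one when $M$ is large.

For $\gamma=\infty$, every $\beta\in B_\varepsilon$ has $w(\beta)\in I$. The claim follows from $H_1(\beta^\delta)\le H_1(\tilde\beta)+\delta(\tilde\beta)-\delta(\beta^\delta)$.

For $\gamma<\infty$, let $\tilde G$ be the Gibbs measure of $H_1$. Markov's inequality applied to $e^{\pm\gamma uw}$ gives $\tilde G(w\notin I)\le2e^{-\gamma\varepsilon}$. If $\tilde G(\delta\le\varepsilon/3)\ge1/2$, the perturbed Gibbs measure has density at most $2e^{2\gamma\varepsilon/3}$ with respect to $\tilde G$ on $\{\delta\ge-\varepsilon/3\}$. Therefore

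$$P\big(w(\beta^\delta)\notin I\big)\le P\big(\delta(\beta^\delta)<-\varepsilon/3\big)+2P\big(\delta(\tilde\beta)>\varepsilon/3\big)+4e^{-\gamma\varepsilon/3},$$

which is small for large $M$. ∎

Taking $\delta=\rho$ and using Lemma 2 gives

$$m(\hat\beta)-m(\tilde\beta)=O_P(J^{-1/4}).\tag{D.1}$$

*Proof of Theorem 2.* Let $L\le J=o(\sqrt n)$. By Lemma 1, the masked covariates are independent of $\beta^-$. Given $\beta^-$, their scores are i.i.d. $\mathcal N(m(\beta^-),q(\beta^-))$. This proves the second bound in (2).

The masked Hamiltonian is $H_1+\delta$, where

$$\delta(\beta)=\sum_{k\le L}X_{(k)}'\beta+\rho^-(\beta),\qquad 0\le\rho^-(\beta)\le\frac J{A_J}\Big(L+\sum_{k\le J}e^{X_{(k)}'\beta}\Big).$$

We have $\delta(\beta^-)_-=O_P(L)$ by the preceding paragraph. We also have $\delta(\tilde\beta)=O_P(L)$, by Lemma 2 and the identity $X_{(k)}'\tilde\beta=s'\tilde\beta/J+(\mathbf C\tilde\beta)_k$. Lemma 4 and (D.1) give

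$$m(\beta^-)-m(\hat\beta)=O_P(L^{1/2}J^{-1/4}).$$

For any $b_n\to\infty$ we may take $J=\max(L,\lceil\sqrt n/b_n\rceil)$. The difference is then $O_P(b_n^{1/4}L^{1/2}n^{-1/8})$. Since $b_n$ may diverge arbitrarily slowly, the first bound in (2) follows.

Under the last conditions of the theorem, the statistic centered at $m(\beta^-)$ has law $t_{L-1}$ up to $o(1)$ in total variation. Centering at $m(\hat\beta)$ changes it by $O_P(Ln^{-1/8})=o_P(1)$, and the Student densities are uniformly bounded. ∎

## Appendix E. Proof of Theorem 3

Take $J=\lfloor n^{2/5}\rfloor$. Let $\mathcal M$ be the set of $l=\lfloor\log n\rfloor$ subjects masked in step 3. With probability tending to one, it is drawn from at least $n/(2R)$ subjects and is disjoint from $\mathcal E$.

*Step 1: $m(\beta^+)-m(\hat\beta)=o_P(1)$.* Put $\nu=n/l^{3/2}$. At most $\nu$ subjects $i$ have $\#\{j:T_j\ge T_i\}<\nu$, and $\mathcal M$ avoids them with probability $1-o(1)$. Every risk set meeting $\mathcal M$ then has at least $\nu/2$ members outside $\mathcal E\cup\mathcal M$. By (A.2), uniformly on $\mathcal K$,

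$$\sum_{k:\ \mathcal R_k\cap\mathcal M\ne\emptyset}\Big(\sum_{j\in\mathcal R_k\setminus(\mathcal E\cup\mathcal M)}e^{X_j'\beta}\Big)^{-1}\le\Lambda_*:=2l^{3/2}e^{\sqrt2Nl^{3/4}}=O_P(n^{1/20}).$$

Write the masked Hamiltonian as $H_1+\delta$, and let $\rho^+\ge0$ be the remainder in (A.3) for the masked data. With $h=\mathbf X\beta$, the inequality $\log(1+x)\le x$ gives

$$-\sum_{i\in\mathcal M}\big(|h_i|+\Lambda_*e^{h_i}\big)\le\delta(\beta)\le\sum_{i\in\mathcal M}|h_i|+l\Lambda_*+\rho^+(\beta).$$

At $\tilde\beta$ we have $\sum_{\mathcal M}|h_i|=O_P(l)$, because $\mathcal M$ is drawn uniformly and $\|h\|\le N\sqrt n$. Also $\rho^+(\tilde\beta)=o_P(1)$ by (A.3) and Lemma 2.

At $\beta^+$ we have

$$h_i=\eta_i\,m(\beta^+)/\theta_0^2+\xi_i'\beta^+\qquad(i\in\mathcal M).\tag{E.1}$$

These $\xi_i$ are independent of $\beta^+$. In the unmodified data, these $\eta_i$ are i.i.d. with the law of $\eta$ given $T>t_0$, whose density is at most $R$ times that of $\mathcal N(0,\theta_0^2)$. Hence $\sum_{\mathcal M}e^{|h_i|}=O_P(l)$.

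Lemma 4 with $\varepsilon_n=n^{1/10}$, together with (D.1), now gives $m(\beta^+)-m(\hat\beta)=O_P(n^{-1/20})$.

*Step 2: the estimating equation.* Let $S=P(Y>t_0)$, which lies in $[1/R,1-1/R]$. Independent censoring and Gaussian integration by parts give

$$\mathbb E[\eta\mid T>t_0]=S^{-1}\,\mathbb E\big[\eta\,e^{-\Lambda_0(t_0)e^\eta}\big]=-\theta_0^2\,\Psi(\theta_0,S).$$

The Kaplan–Meier estimate is consistent, since the probability of being at risk at $t_0$ is at least $1/R$. Averaging (E.1), and using Step 1 and Theorem 2, we find $\bar h+\hat m\Psi(\theta_0,\hat S)=o_P(1)$. By the definition of $\hat\theta$,

$$\hat m\,\big[\Psi(\hat\theta,\hat S)-\Psi(\theta_0,\hat S)\big]=o_P(1).\tag{E.2}$$

*Step 3: monotonicity of $\Psi$.* In the variable $t=\theta^2$, both $S_\theta$ and $f=f_\theta$ solve the heat equation $\partial_t=\frac12\partial_x^2$. Along a level curve $S_\theta(x)=u$ we have $dx/dt=-f'/(2f)$, and so

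$$u\,\partial_t\Psi=\frac{f''}2-\frac{(f')^2}{2f}=\frac f2\,(\log f)''.$$

Now $(\log f)''(x)=-1/t+\operatorname{Var}(y)/t^2$, where $y$ has density proportional to $\exp\{y-e^y-(y-x)^2/(2t)\}$. The Brascamp–Lieb inequality [17] bounds the variance under a density $e^{-V}$ with $V''>0$ by $\mathbb E[1/V'']$. Here it gives $\operatorname{Var}(y)\le\mathbb E(e^y+1/t)^{-1}<t$.

Thus $\partial_\theta\Psi<0$, and by continuity it is bounded away from zero on compact subsets of $(0,\infty)\times(0,1)$. From (E.2) we obtain $m(\hat\beta)(\hat\theta-\theta_0)=o_P(1)$. Since $\hat\theta,\theta_0\ge1/R$, Theorems 1 and 2 give the claims for $w$ and $v$.

The claim for $\mathcal C$ follows from its uniform continuity on $[1/R,R]\times[-1,1]$. Where $|m(\hat\beta)|$ is bounded below, both arguments are consistent. Where it is small, the estimate and its target are both close to $1/2$. ∎

## Appendix F. Proof of Theorem 4

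We use Shannon's random coding method, with one codebook for each dyadic size.

*Construction.* Let $d=\lfloor\min(\zeta,1)n/2\rfloor$ and $k=\lfloor d/16\rfloor$. The points of the cube $\mathcal Q=\{\pm1/(4\sqrt n)\}^d$ have squared norm $\sigma^2=d/(16n)$, which is bounded away from zero. For $j\le k$, draw a codebook of $2^j+1$ independent uniform points of $\mathcal Q$, and draw $u_j$ uniformly from it. These choices are independent over $j$.

A covariate vector consists of $Z\sim\mathcal N(0,1)$, $g\sim\mathcal N(0,I_d)$, the variables

$$y_j=g'u_j+\epsilon_j,\qquad \epsilon_j\sim\mathcal N(0,1),\quad j\le k,$$

and further standard normal coordinates. All the underlying normal variables are independent, and the outcomes depend only on $Z$.

Put $U=(u_1,\dots,u_k)$. The spectrum of $\Sigma$ lies between $(1+\|U\|)^{-2}$ and $(1+\|U\|)^2$. Averaged over the codebooks, $U$ has independent entries $\pm1/(4\sqrt n)$. So $\|U\|\le c_1$ with probability $1-o(1)$, for an absolute constant $c_1$ [15, Theorem 4.4.5].

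Call the codebooks *separated* if any two words in the same codebook have squared distance at least $\sigma^2$. By Hoeffding's inequality, this fails with probability at most $3\cdot4^ke^{-d/8}=o(1)$.

*Ties.* Let $G$ be the $n\times d$ matrix of the observed vectors $g$, and let $\mathbf y_j\in\mathbb R^n$ collect the observed $y_j$. Let $\mathcal L_j(u)$ be the likelihood of $\mathbf y_j$ given $G$ and $u$, divided by its average over $u\in\mathcal Q$. Given the data and the codebooks, the posterior weights in codebook $j$ are proportional to $\mathcal L_j$. Say that $j$ is *tied* if some word has weight in $[1/385,1/3]$.

Fix $j$. Put $M=2^j$ and $\mathcal L_*=\mathcal L_j(u_j)$. For $u$ uniform on $\mathcal Q$, define

$$F(x)=\mathbb E_u\big[\mathcal L_j(u)\mathbf 1\{\mathcal L_j(u)\le x\}\big]=P(\mathcal L_*\le x\mid G,\mathbf y_j).$$

Given $(G,\mathbf y_j,u_j)$, the values of $\mathcal L_j$ at the other $M$ words are i.i.d. with mean one. Let $S$ be their sum.

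The sum of those values not exceeding $M$ has mean $MF(M)$ and variance at most $M^2F(M)$. If $F(M)\ge1/2$, the Paley–Zygmund inequality gives $P(S\ge M/4)\ge1/12$. Markov's inequality gives $P(S>24M)\le1/24$. So $S\in[M/4,24M]$ with conditional probability at least $1/24$. If in addition $\mathcal L_*\in(M/16,M/8]$, then $\mathcal L_*/(\mathcal L_*+S)\in[1/385,1/3]$. Therefore

$$P(j\text{ tied}\mid G)\ge\tfrac1{24}\,P\big(F(\mathcal L_*)\ge\tfrac12,\ 2^{j-4}<\mathcal L_*\le2^{j-3}\ \big|\ G\big).\tag{F.1}$$

The law of $(F(\mathcal L_*),\mathcal L_*)$ given $G$ does not depend on $j$. We have $P(F(\mathcal L_*)\ge1/2\mid G)\ge1/2$ and $P(\mathcal L_*\le1/8\mid G)\le1/8$.

For the upper tail, let $\bar p$ be the density of $\mathbf y_j$ given $G$, and let $p_0$ be the standard normal density on $\mathbb R^n$. Then

$$\log\mathcal L_*=\tfrac12\|Gu_j\|^2+\boldsymbol\epsilon_j'Gu_j+\log\frac{p_0(\mathbf y_j)}{\bar p(\mathbf y_j)}\le\frac d{32}+O_P(\sqrt n),$$

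since the last ratio has mean one. As $(\log2)/16>1/32$, we get $P(\mathcal L_*>2^{k-3})=o(1)$.

Summing (F.1) over $j$ gives $\sum_jP(j\text{ tied}\mid G)\ge1/64-o_P(1)$. These events are independent given $G$. Hence some index is tied with probability at least $1-e^{-1/64}-o(1)$, which exceeds $1/100$ for large $n$.

*The estimator.* By averaging, we can fix separated codebooks such that, with each $u_j$ uniform in its codebook,

$$\tfrac1{385}P(\text{some index is tied})-P(\|U\|>c_1)\ge c_2>0,$$

where $c_2$ is an absolute constant. Let $\mathcal S$ consist of the resulting covariance matrices with $\|U\|\le c_1$.

If no index is tied, put $\check\beta=\beta_0$. Otherwise take the first tied index $j$, and the first word $\check u$ in its codebook with posterior weight in $[1/385,1/3]$. Define $\check\beta$ by

$$X'\check\beta=Z+y_j-g'\check u .$$

Then $\|\check\beta\|\le2$, $m(\check\beta)=\theta_0=1$ and $q(\check\beta)=2+\|u_j-\check u\|^2$.

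Given the data, $q(\check\beta)=2$ with probability at least $1/385$, and $q(\check\beta)\ge2+\sigma^2$ with probability at least $2/3$. Every statistic therefore errs by at least $\sigma^2/2$ with conditional probability at least $1/385$. Averaging and discarding the event $\|U\|>c_1$, some $\Sigma\in\mathcal S$ has error probability at least $c_2$.

The concordance probability is $\mathcal C(1,q(\check\beta)^{-1/2})$, which is strictly decreasing in $q(\check\beta)$. The same argument applies to it. ∎
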